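\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathrm{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Wm}{W^{\mathrm{mix}}}

\begin{document}
\title{Matching bounds on sample size for policy evaluation in partially observable environments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
An agent that has to estimate the value of every policy in a class $\Pi$ can reuse each episode for many policies. We ask how many episodes it needs in an unknown partially observable environment. We attach to the class a number $W(\epsilon)$, its width, and show that $O(W(\epsilon)\epsilon^{-1}\log(|\Pi|/\delta))$ episodes suffice and $\Omega(W(\epsilon)\epsilon^{-1}\log(1/\delta))$ are necessary, up to an arbitrarily small relative change of the accuracy $\epsilon$. This holds for every finite class, and the lower bound applies to all adaptive procedures. A second procedure, with running time linear in $|\Pi|$, adapts to the actual environment. We also exhibit a class that can be evaluated with $O(T^2)$ episodes of horizon $T$, although every fixed sampling policy requires $2^{\Omega(T)}$.
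\end{abstract}

\section{Introduction}

Searching for a good policy requires estimates of the values of many candidates, and interaction with the environment is usually the expensive part. The candidates should therefore share their data. How much sharing is possible depends on how alike they behave, and on how well the agent chooses the policy that collects the data.

Kearns, Mansour and Ng~\cite{KMN} showed that one set of trajectories can serve a whole class of policies in a partially observable Markov decision process ({\sc pomdp}). Peshkin and Mukherjee~\cite{PM} studied stochastic policies and likelihood ratio estimates. They fix one sampling policy and bound all likelihood ratios by a number $\eta$. With two actions, horizon $T$ and action probabilities at least $\underline c$, uniform sampling gives $\eta=2^T(1-\underline c)^T$, and they reduce $\eta$ further through Shtarkov's theory of minimax regret~\cite{Shtarkov}. For returns bounded by one, their main theorem states a sample size $O(\eta\epsilon^{-1}(\K+\log(1/\delta)))$, where $\K$ is the metric entropy of the class. The power of $\epsilon$ there is not correct (Remark~\ref{rem:error}). Their method gives
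\begin{equation}\label{eq:old}
N=O\left(\frac{\eta}{\epsilon^2}\Big(\K+\log\frac1\delta\Big)\right),
\end{equation}
and we take this as the statement to be improved.

Later work has refined~(\ref{eq:old}) in several ways. The smallest possible $\eta$ is a contextual Shtarkov sum~\cite{LAR}. With truncated or smoothed weights, a second moment of the likelihood ratio can replace its maximum~\cite{Papini,Metelli}. For one target and one given sampling distribution, sharp sample sizes were found by Chatterjee and Diaconis~\cite{CD} and by Block and Shetty~\cite{BS}. For bandits whose policies have known outcome distributions, Eldowa et al.~\cite{Eldowa} bound regret by a chi-squared capacity. These results do not determine the cost of evaluating a given class when the dynamics are unknown and the sampling policy may change.

Other work assumes that a Markov state is observed. Several policies can then be evaluated at a cost governed by the overlap of their state distributions~\cite{Dann,CPP,Russo}. Jia et al.~\cite{Jia} and Li et al.~\cite{Li} study the selection of a good deterministic policy in terms of spanning capacity. Amortila, Foster and Krishnamurthy~\cite{AFK} introduced the $L_1$-coverage objective, and showed that it supports exploration under function approximation assumptions. Our complexity measure is built from their objective, applied to whole histories.

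In this work we assume neither an observed state nor a function approximator. We replace~(\ref{eq:old}) by
$$
N=O\left(\frac{W(\epsilon/2)}{\epsilon}\Big(\K+\log\frac1\delta\Big)\right)
$$
and prove a lower bound for each individual class (Theorem~\ref{th:main}). The bounds agree up to constant factors when $\delta\le1/|\Pi|$, and the constant in the accuracy is sharp. For larger $\delta$ they differ by a factor of order $1+\K/\log(1/\delta)$, which some classes do require. The new bound is never worse, up to constants, than those based on the best $\eta$ or on a worst-case second moment. It can be exponentially better than both, and than any method with a fixed sampling policy (Theorem~\ref{th:sep}). We also obtain matching bounds in each individual environment for agents that run only policies from the class (Theorem~\ref{th:inst}).

Section~\ref{sec:design} describes the approach and the ideas it borrows. Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:sampling} develops the estimator. Section~\ref{sec:bounds} contains the algorithm and the bounds.

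\section{Policy Evaluation as Experimental Design}\label{sec:design}

Three choices determine whether a sample is informative: the sampling policy, the dynamics, and the target policy. A fixed sampling policy must be good for every pair of dynamics and target. An agent who knew the dynamics would only need to be good for every target. We show that adaptive sampling achieves the second, smaller cost without that knowledge.

Two facts make this possible. First, likelihood ratios are computable and should average to one. The data therefore reveal which targets are poorly covered, and the agent can give those targets more weight. Second, once the targets are weighted, the average lack of coverage is linear in the dynamics. By the minimax theorem, one sampling policy is then good for all dynamics at once.

The tools are familiar. Our weights are the implicit exploration weights of~\cite{Kocak,Neu}; see also~\cite{Metelli}. Targets are reweighted by exponential weights, as in~\cite{FS}. Sampling according to estimated uncovered mass also appears, for deterministic policies, in~\cite{Li}. Combining exponential weights with a minimax step is the idea of exploration by optimisation~\cite{LS}. The tightness of two-point lower bounds for convex models is studied in~\cite{PW} and, with interaction, in~\cite{Chen}. The general upper bounds of~\cite{Chen} pay for the size of the model class or of the set of possible answers. Here an answer is a vector of $|\Pi|$ values, and we pay only $\log|\Pi|$.

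\section{Background and Notation}\label{sec:notation}

\paragraph{History}
The observation set $O$ and the action set $A$ are finite. An episode produces a history $h=(o_1,a_1,\dots,o_T,a_T)$ in a finite set $H$. Any reward that a policy may look at is counted as part of the observation.

\paragraph{Policy}
A policy draws each action from a distribution that may depend on the whole past. We identify it with the vector
$$\pi(h)=\prod_{t=1}^T\pi(a_t\mid o_1,a_1,\dots,o_t).$$
The set $\M$ of these vectors is compact. It is also convex, since drawing one of several policies at the start of an episode is again a policy. The class to be evaluated is a finite set $\Pi\subseteq\M$, and $\K=\log|\Pi|$. Remark~\ref{rem:cover} treats infinite classes. Logarithms are natural.

\paragraph{Dynamics}
The dynamics are the vector $\xi(h)=\prod_t\xi(o_t\mid o_1,a_1,\dots,a_{t-1})$, so that $\Pr(h\mid\pi)=\xi(h)\pi(h)$. The set of all dynamics is compact and convex for the same reasons. The agent knows a nonempty compact convex set $\Xi$ containing $\xi$. The main case is that $\Xi$ contains all dynamics.

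\paragraph{Return and value}
Each episode yields a return $R\in[-1,1]$, whose law given $h$ is unknown and does not depend on the policy. For returns bounded by $V_{max}$, replace $\epsilon$ by $\epsilon/V_{max}$. An \emph{environment} consists of dynamics and a return law. Every {\sc pomdp} defines one. Conversely, every environment is a {\sc pomdp} whose state is the history and whose return is paid at the last step. We write $\E_\pi$ for expectation over an episode of $\pi$, and $V(\pi)=\E_\pi R$.

\paragraph{Procedure}
A procedure runs independent episodes, choosing the policy for each from the earlier data and its own randomness. It \emph{$(\epsilon,\delta)$-evaluates} $\Pi$ with $N$ episodes if, with probability at least $1-\delta$, it stops within $N$ episodes and outputs estimates satisfying $|\hat V(\pi)-V(\pi)|\le\epsilon$ for all $\pi\in\Pi$. Let $N^*(\epsilon,\delta)$ be the least $N$ for which one procedure does so in every environment with dynamics in $\Xi$.

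\section{Sampling}\label{sec:sampling}

\paragraph{Smoothed weights}
Suppose we run $s$ episodes of a policy $\mu$ in order to learn about $\pi$. We give a history the weight
$$
f(h)=\frac{\pi(h)}{\pi(h)+s\mu(h)}\in[0,1],
$$
with $f(h)=0$ if $\pi(h)=0$. The agent can compute $f$ without knowing $\xi$. The \emph{deficit} is
$$
\phi^\xi_s(\pi,\mu)=\E_\pi f=\sum_h\xi(h)\frac{\pi(h)^2}{\pi(h)+s\mu(h)} .
$$
It is continuous in $(\xi,\mu)$, linear in $\xi$, convex in $\mu$ and nonincreasing in $s$. The quantity $s\max_\pi\phi^\xi_s$ is the $L_1$-coverage objective of~\cite{AFK} with smoothing parameter $1/s$. The deficit is also within a factor two of the normalized integrated coverage of~\cite{BS}. It controls both bias and variance.

\begin{lemma}\label{lem:mgf}
Let $\phi=\phi^\xi_s(\pi,\mu)$. Then $s\E_\mu f^2\le\phi$. Moreover, let $|u(h,R)|\le b$ and $U=\sum_{i=1}^sf(h_i)u(h_i,R_i)$ for $s$ independent episodes of $\mu$. Then
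$$
\E U=\E_\pi[(1-f)u],\qquad \log\E e^{\lambda(U-\E U)}\le\lambda^2b^2\phi\quad\text{for }|\lambda|b\le1 .
$$
\end{lemma}
\begin{proof}
We have $s\mu(h)f(h)=\pi(h)(1-f(h))$ for every $h$. This gives the formula for $\E U$, and $s\E_\mu f^2=\E_\pi[f(1-f)]\le\phi$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\log\E_\mu e^{\lambda fu}\le\lambda\E_\mu[fu]+\lambda^2b^2\E_\mu f^2 .$$
Multiply by $s$. \qed
\end{proof}

\paragraph{Sampling in stages}
Now run $J$ stages of $s$ episodes each. Stage $j$ uses a policy $\mu_j$ determined by the earlier stages, and produces $(h_{ji},R_{ji})$ for $i\le s$. Let $f_{j,\pi}$ be the weight function for $(\pi,\mu_j)$ and let $\phi_j(\pi)=\phi^\xi_s(\pi,\mu_j)$. Define
\begin{equation}\label{eq:est}
\hat V(\pi)=\frac1J\sum_{j,i}f_{j,\pi}(h_{ji})R_{ji},\qquad X_j(\pi)=1-\sum_{i}f_{j,\pi}(h_{ji}).
\end{equation}
By Lemma~\ref{lem:mgf}, the conditional mean of $X_j(\pi)$ given the earlier stages is $\phi_j(\pi)$. These observable quantities bound the error.

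\begin{lemma}\label{lem:cert}
Let $0<\lambda\le1/9$ and $L>0$. With probability at least $1-2|\Pi|e^{-L}$, for all $\pi\in\Pi$,
\begin{equation}\label{eq:cert}
|\hat V(\pi)-V(\pi)|\le B(\pi):=\frac{1+9\lambda}{J}\sum_jX_j(\pi)+\frac{L}{\lambda J}.
\end{equation}
\end{lemma}
\begin{proof}
Fix $\pi$ and a sign $\sigma$. Put $\kappa=1+9\lambda\le2$ and
$$
D_j=\sum_if_{j,\pi}(h_{ji})(\kappa+\sigma R_{ji})-\kappa-\sigma V(\pi).
$$
Given the earlier stages, $D_j$ has mean $-\E_\pi[f_{j,\pi}(\kappa+\sigma R)]\le-9\lambda\phi_j(\pi)$. Lemma~\ref{lem:mgf} with $b=3$ shows that the conditional mean of $e^{\lambda D_j}$ is at most one. By Markov's inequality, $\sum_jD_j\le L/\lambda$ with probability at least $1-e^{-L}$. Since
$$\sum_jD_j=\sigma J(\hat V(\pi)-V(\pi))-\kappa\sum_jX_j(\pi),$$
a union bound over $\pi$ and $\sigma$ finishes the proof. \qed
\end{proof}

\section{Algorithm and Bounds}\label{sec:bounds}

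Table~\ref{tab} gives the procedure. It keeps a distribution $p_j$ on targets, and raises the weight of those with high scores $Z_j$. We analyze the minimax rule first and the mixture rule in Section~\ref{sec:inst}.

\begin{table}[ht]
\caption{Adaptive policy evaluation with parameters $s,J,\lambda,L$}\label{tab}
\hrule
\begin{tabbing}
xx\=xxx\=\kill
\>{\bf Sampling,} for $j=1,\dots,J$:\\
\>\>Set $p_j(\pi)\propto\exp(\lambda\sum_{k<j}Z_k(\pi))$ for $\pi\in\Pi$;\\
\>\>Choose $\mu_j$, run it for $s$ episodes, and compute $Z_j(\pi)$ for all $\pi\in\Pi$.\\
\>{\bf Estimation:}\\
\>\>Output $\hat V(\pi)$ from (\ref{eq:est}) and $B(\pi)$ from (\ref{eq:cert}).\\[3pt]
\>{\bf Minimax rule:}\\
\>\>$\mu_j$ minimizes $\max_{\xi\in\Xi}\sum_\pi p_j(\pi)\phi^\xi_s(\pi,\mu)$ over $\mu\in\M$, and $Z_j=X_j$.\\
\>{\bf Mixture rule:}\\
\>\>$\mu_j=\sum_\pi p_j(\pi)\pi$, and $Z_j(\pi)=1-\sum_if_{j,\pi}(h_{ji})(1-G_j(h_{ji}))$,\\
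\>\>where $G_j(h)=s\sum_\pi p_j(\pi)f_{j,\pi}(h)^2$.
\end{tabbing}
\hrule
\end{table}

\subsection{Sample Complexity}

We begin with the usual potential argument for exponential weights, adapted to noisy scores.

\begin{lemma}\label{lem:hedge}
Let $0<\lambda\le1/9$. Suppose that, given the earlier stages, $Z_j(\pi)$ has mean $z_j(\pi)\in[0,1]$ and $\log\E e^{\lambda(Z_j(\pi)-z_j(\pi))}\le\lambda^2z_j(\pi)$. Put $\bar z_j=\sum_\pi p_j(\pi)z_j(\pi)$. Then with probability at least $1-|\Pi|e^{-L}$,
$$
\max_\pi\sum_jZ_j(\pi)\le(1+3\lambda)\sum_j\bar z_j+\frac L\lambda .
$$
\end{lemma}
\begin{proof}
Let $\Phi_j=\sum_\pi\exp(\lambda\sum_{k\le j}Z_k(\pi))$, so $\Phi_0=|\Pi|$. By convexity, $e^{az}\le1+(e^a-1)z$ for $z\in[0,1]$. Also $e^{\lambda+\lambda^2}-1\le\lambda(1+3\lambda)$. Hence the conditional mean of $\Phi_j/\Phi_{j-1}$ is at most
$$
\sum_\pi p_j(\pi)e^{(\lambda+\lambda^2)z_j(\pi)}\le1+\lambda(1+3\lambda)\bar z_j\le e^{\lambda(1+3\lambda)\bar z_j}.
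$$
So $\Phi_J\exp(-\lambda(1+3\lambda)\sum_j\bar z_j)$ has mean at most $|\Pi|$. Apply Markov's inequality and bound $\Phi_J$ below by its largest term. \qed
\end{proof}

\begin{definition}
For $0<\alpha<1$, the \emph{width} of $\Pi$ under $\xi$ is
$$
W_\xi(\alpha)=\min\Big\{s\in\{1,2,\dots\}:\ \min_{\mu\in\M}\max_{\pi\in\Pi}\phi^\xi_s(\pi,\mu)\le\alpha\Big\},
$$
and $W(\alpha)=\max_{\xi\in\Xi}W_\xi(\alpha)$. The \emph{mixture width} $\Wm_\xi(\alpha)$ is defined in the same way, with $\mu$ restricted to the convex hull of $\Pi$.
\end{definition}

The Cauchy--Schwarz inequality gives $\phi^\xi_s\ge1/(1+s)$, and the uniform mixture of $\Pi$ has deficit at most $|\Pi|/s$. Therefore
\begin{equation}\label{eq:range}
1/\alpha-1\le W_\xi(\alpha)\le\Wm_\xi(\alpha)\le\lceil|\Pi|/\alpha\rceil .
\end{equation}

We will use the minimax theorem in the following form~\cite{Sion}. If a continuous function on a product of two compact convex subsets of Euclidean spaces is convex in the first variable and concave in the second, then the minimum over the first and the maximum over the second commute.

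The next lemma is the source of our general lower bounds.

\begin{lemma}\label{lem:lower}
Let $0<\alpha,\gamma<1$ and $0<\delta<1/4$. Fix $\xi$, an integer $s\ge1$ and a compact convex set $\mathcal B\subseteq\M$ such that $\max_\pi\phi^\xi_s(\pi,\mu)>\alpha$ for all $\mu\in\mathcal B$. Suppose a procedure runs only policies in $\mathcal B$, and $((1-\gamma)\alpha,\delta)$-evaluates $\Pi$ with $N$ episodes in every environment with dynamics $\xi$. Then
$$N\ge\frac{\gamma s}{2\alpha}\log\frac1{4\delta}.$$
\end{lemma}
\begin{proof}
By cutting off or padding, assume that exactly $N$ episodes are run. Let $P_0$ be the law of the whole interaction when the returns are independent fair signs. Let $\bar\mu\in\mathcal B$ be the $P_0$-expectation of the average of the $N$ policies used (any element of $\mathcal B$ if $N=0$). Under $P_0$, the expected number of episodes with history $h$ is $N\xi(h)\bar\mu(h)$.

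Choose $\pi$ with $\phi=\phi^\xi_s(\pi,\bar\mu)>\alpha$, and let $f$ be the weight function for $(\pi,\bar\mu)$. Put $\beta=(1-\gamma/2)\alpha/\phi<1-\gamma/2$. Let $P_\pm$ be the law of the interaction when the return is a sign with conditional mean $\pm\beta f(h)$. Under $P_\pm$ we have $V(\pi)=\pm(1-\gamma/2)\alpha$.

The divergence from a fair sign to a sign with mean $g$, $|g|\le1-\gamma/2$, is
$$-\tfrac12\log(1-g^2)\le\frac{g^2}{2(1-g^2)}\le\frac{g^2}{\gamma}.$$
By the chain rule and Lemma~\ref{lem:mgf},
$$
\mathrm{KL}(P_0\|P_\pm)\le\frac{N\beta^2}{\gamma}\E_{\bar\mu}f^2\le\frac{N\beta^2\phi}{\gamma s}\le\frac{N\alpha}{\gamma s}.
$$
One of the events $\{\hat V(\pi)\le0\}$ and $\{\hat V(\pi)\ge0\}$ has $P_0$-probability at least $1/2$. The first has probability at most $\delta$ under $P_+$, and the second at most $\delta$ under $P_-$. By data processing, one of the two divergences is at least $\frac12\log\frac1\delta-\log2=\frac12\log\frac1{4\delta}$. \qed
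\end{proof}

\begin{theorem}\label{th:main}
Let $\Pi$ be any finite class of policies and $\Xi$ any nonempty compact convex set of dynamics. For $0<\alpha<1/2$, $0<\gamma<1$ and $0<\delta<1/4$,
\begin{align*}
N^*\big((1+\gamma)\alpha,\delta\big)&\le W(\alpha)\left\lceil\frac{324}{\gamma^2\alpha}\Big(\K+\log\frac3\delta\Big)\right\rceil,\\
N^*\big((1-\gamma)\alpha,\delta\big)&\ge W(\alpha)\,\frac{\gamma}{4\alpha}\log\frac1{4\delta}.
\end{align*}
The lower bound holds even for procedures that are told the dynamics.
\end{theorem}
\begin{proof}
Run Table~\ref{tab} with the minimax rule and
$$s=W(\alpha),\quad\lambda=\gamma/18,\quad L=\K+\log(3/\delta),\quad J=\lceil L/(\lambda^2\alpha)\rceil .$$
For every distribution $p$ on $\Pi$, the minimax theorem gives
$$
\min_\mu\max_{\xi\in\Xi}\sum_\pi p(\pi)\phi^\xi_s(\pi,\mu)
=\max_{\xi\in\Xi}\min_\mu\sum_\pi p(\pi)\phi^\xi_s(\pi,\mu)\le\alpha .
$$
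Thus $\sum_\pi p_j(\pi)\phi_j(\pi)\le\alpha$ at every stage, whatever the true dynamics are. By Lemma~\ref{lem:mgf}, the scores $X_j$ satisfy the hypothesis of Lemma~\ref{lem:hedge} with $z_j=\phi_j$. Lemmas~\ref{lem:cert} and~\ref{lem:hedge} hold together with probability at least $1-\delta$. Since $L/(\lambda J)\le\lambda\alpha$, they give, for all $\pi$,
$$
|\hat V(\pi)-V(\pi)|\le(1+9\lambda)\big((1+3\lambda)\alpha+\lambda\alpha\big)+\lambda\alpha\le(1+18\lambda)\alpha .
$$
This proves the upper bound.

For the lower bound, choose $\xi$ with $W_\xi(\alpha)=W(\alpha)$. By~(\ref{eq:range}), $W(\alpha)\ge2$. Apply Lemma~\ref{lem:lower} with $\mathcal B=\M$ and $s=W(\alpha)-1\ge W(\alpha)/2$. \qed
\end{proof}

\begin{remark}\label{rem:error}
By~(\ref{eq:range}) and Theorem~\ref{th:main}, even a single policy requires $\Omega(\epsilon^{-2})$ episodes. So the rate $1/\epsilon$ in Theorem~2 of~\cite{PM} cannot hold. In their application of Bernstein's inequality, the variance of the sample mean stands where the variance of one sample is needed. With the latter one obtains~(\ref{eq:old}).
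\end{remark}

\begin{remark}\label{rem:cover}
For an infinite class, define the width with a supremum over $\pi$. The lower bound is unchanged. For the upper bound, evaluate a finite subset of $\Pi$ that is a $\gamma\alpha$-cover in the distance $\max_{\xi\in\Xi}\sum_h\xi(h)|\pi(h)-\pi'(h)|$. The subset has no larger width, and values are $1$-Lipschitz in this distance. So the bound holds with accuracy $(1+2\gamma)\alpha$ and with $\K$ the logarithm of the size of the cover. If all log action probabilities of $\pi$ and $\pi'$ differ by at most $D$, then $\pi'\ge e^{-TD}\pi$ and their distance is at most $2TD$. A cover of radius $\gamma\alpha/(2T)$ in the logarithmic metric of~\cite{PM} therefore suffices.
\end{remark}

\begin{remark}
Suppose all sampling policies must be chosen in advance, as in~\cite{PM}. Theorem~\ref{th:main} then holds with $W(\alpha)$ replaced by the least $s$ such that $\min_\mu\max_{\xi\in\Xi}\max_\pi\phi^\xi_s(\pi,\mu)\le\alpha$. For the upper bound, use the minimizing $\mu$ at every stage. For the lower bound, $\bar\mu$ in Lemma~\ref{lem:lower} no longer depends on $\xi$, so $\xi$ can be chosen after it.
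\end{remark}

The two bounds in Theorem~\ref{th:main} differ by the term $\K$. That term is unnecessary for some classes, such as many nearly identical policies. The following example shows that it cannot be removed or reduced in general.

\begin{proposition}\label{prop:entropy}
Let $T=1$, $O=\{1,\dots,d\}$ and $A=\{0,\dots,n\}$, and let $\Xi$ contain all dynamics. Let $\Pi$ consist of the policies that play an action $a\ge1$ on a set $S\subseteq O$ and play $0$ elsewhere. For $\epsilon\le1/32$,
$$N^*(\epsilon,1/8)\ge\frac{nd}{1536\,\epsilon^2}.$$
When $d\ge\log n$, this is $\Omega(W(\epsilon/2)\K/\epsilon)$.
\end{proposition}
\begin{proof}
We use Assouad's method. Let the observation be uniform and put $\Delta=16\epsilon$. For a uniformly random $\sigma\in\{\pm1\}^{d\times n}$, action $a\ge1$ at $o$ returns a sign with mean $\Delta\sigma_{oa}$, and action $0$ returns $0$. Let $\hat\sigma$ be an array whose policy values are all within $\epsilon$ of the estimates, if there is one, and arbitrary otherwise.

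If the procedure succeeds, the values under $\sigma$ and $\hat\sigma$ differ by at most $2\epsilon$. Taking $S=\{o:\sigma_{oa}=1,\hat\sigma_{oa}=-1\}$ gives $|S|\le d/16$, and likewise with the signs reversed. So the expected fraction of wrong entries is at most $1/8+1/8$.

That fraction is at least $(1-\tau)/2$, where $\tau$ is the average total variation distance between the laws of the interaction under two arrays differing in one entry. Hence $\tau\ge1/2$, and by Pinsker's inequality the average divergence is at least $1/2$. By the chain rule it is at most
$$\frac N{nd}\,\Delta\log\frac{1+\Delta}{1-\Delta}\le\frac{3\Delta^2N}{nd}.$$
This gives the bound on $N$. Finally, $\K\le d+\log n$, and uniform sampling shows $W(\alpha)\le\lceil(n+1)/\alpha\rceil$. \qed
\end{proof}

\subsection{Bounding the Width}

We now compare the width with earlier measures. Let $C_\xi=\sum_h\xi(h)\max_\pi\pi(h)$ be the coverability~\cite{Xie} of $\Pi$ on the tree of histories. If $\pi\le\eta\mu$ for all $\pi\in\Pi$, then $C_\xi\le\eta$ and $\E_\pi[\pi/\mu]\le\eta$. Note that $\E_\pi[\pi/\mu]$ is the second moment of the likelihood ratio under $\mu$, when it is finite.

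\begin{proposition}\label{prop:width}
Fix $\xi$ and $0<\alpha<1/2$.
\begin{enumerate}
\item[(i)] For every $\mu$, $W_\xi(\alpha)\le\lceil\alpha^{-1}\max_\pi\E_\pi[\pi/\mu]\rceil$.
\item[(ii)] If $\Pr(\pi(h)>b\mu(h)\mid\pi)\le\alpha/2$ for all $\pi\in\Pi$, then $W_\xi(\alpha)\le\lceil2b/\alpha\rceil$.
\item[(iii)] $\Wm_\xi(\alpha)\le\lceil C_\xi/\alpha\rceil$.
\item[(iv)] $\Wm_\xi(2\alpha)\le\lceil W_\xi(\alpha)/\alpha\rceil$.
\end{enumerate}
\end{proposition}
\begin{proof}
Parts (i) and (ii) follow from $f\le\min\{1,\pi/(s\mu)\}$. For the other two, the minimax theorem reduces the task to bounding $\sum_\pi p(\pi)\phi^\xi_s(\pi,\mu)$ for each distribution $p$, with a mixture $\mu$ that may depend on $p$. Take $\mu=\sum_\pi p(\pi)\pi$.

For (iii), $\sum_\pi p(\pi)\pi(h)^2/(\pi(h)+s\mu(h))\le\max_\pi\pi(h)/s$.

For (iv), let $\nu$ attain $w=W_\xi(\alpha)$ and let $s\ge w/\alpha$. The histories with $\mu(h)<\alpha\nu(h)$ have probability at most $\alpha$ under $\mu$, so they contribute at most $\alpha$. On the others $s\mu\ge w\nu$, so they contribute at most $\sum_\pi p(\pi)\phi^\xi_w(\pi,\nu)\le\alpha$. \qed
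\end{proof}

By (i), Theorem~\ref{th:main} implies~(\ref{eq:old}) and its second moment version. Part (ii) improves the exponential factor of~\cite{PM} for every class in their setting. Take two actions with probabilities at least $\underline c\in(0,1/2)$, and let $\mu$ be uniform. Under $\pi$, the logarithm of $\pi/\mu$ is a sum of $T$ terms. Each has conditional mean at most $\log(2\underline c^{\,\underline c}(1-\underline c)^{1-\underline c})$ and conditional range at most $\ell=\log((1-\underline c)/\underline c)$. By the Azuma--Hoeffding inequality, (ii) applies with
$$
b=\big(2\underline c^{\,\underline c}(1-\underline c)^{1-\underline c}\big)^T\exp\Big(\ell\sqrt{(T/2)\log(2/\alpha)}\Big).
$$
For $\underline c=1/4$, the base of the exponential falls from $1.5$ to less than $1.14$. This particular gain is the relative entropy phenomenon of~\cite{CD}. Section~\ref{sec:sep} shows a much larger gain that comes from adaptivity.

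\subsection{Adapting to the Environment}\label{sec:inst}

The minimax rule solves a large convex program and prepares for the worst dynamics. The mixture rule does neither. It runs only members of $\Pi$, and needs $O(|\Pi|T)$ arithmetic operations and policy queries per episode. Its score credits a policy both for being poorly covered and for visiting histories that the other weighted targets need.

Given $\epsilon$ and $\delta$, set
$$\lambda=1/9,\quad L=2\K+\log(22/\delta),\quad J=\lceil126L/\epsilon\rceil,\quad s_0=\lceil1/\epsilon\rceil .$$
Run Table~\ref{tab} with the mixture rule for $s=s_0,2s_0,4s_0,\dots$, starting afresh each time. Stop after the first run in which $\max_\pi B(\pi)\le\epsilon$, and output its estimates.

\begin{theorem}\label{th:inst}
Let $0<\epsilon,\delta<1/4$. In every environment, this procedure $(\epsilon,\delta)$-evaluates $\Pi$ with
$$
24\,\Wm_\xi(\epsilon/22)\left\lceil\frac{126}{\epsilon}\Big(2\K+\log\frac{22}\delta\Big)\right\rceil
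$$
episodes, where $\xi$ is the true dynamics. Conversely, fix any $\xi$. A procedure that runs only members of $\Pi$ and $(\epsilon,\delta)$-evaluates $\Pi$ in all environments with dynamics $\xi$ needs at least
$$\frac{\Wm_\xi(2\epsilon)}{16\epsilon}\log\frac1{4\delta}$$
episodes. A procedure that may run any policy needs at least $\frac18(\Wm_\xi(4\epsilon)-1)\log\frac1{4\delta}$.
\end{theorem}
\begin{proof}
Put $\alpha=\epsilon/22$ and $w=\Wm_\xi(\alpha)$. Let $\nu=\sum_\pi q(\pi)\pi$ satisfy $\phi^\xi_w(\pi,\nu)\le\alpha$ for all $\pi$. We first analyze one run with $s\ge6w$. Write $\bar\phi_j=\sum_\pi p_j(\pi)\phi_j(\pi)$.

\emph{The scores.} If $\mu_j(h)>0$, then $f_{j,\pi}^2\le f_{j,\pi}\le\pi/(s\mu_j)$ at $h$, so $G_j(h)\le1$. If $\mu_j(h)=0$, then every $\pi(h)$ vanishes and $G_j(h)=0$. By Lemma~\ref{lem:mgf}, the conditional mean of $Z_j(\pi)$ is
$$z_j(\pi)=\E_\pi[f_{j,\pi}+(1-f_{j,\pi})G_j]\in[0,1].$$
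Consequently
\begin{equation}\label{eq:score}
\max\{\phi_j(\pi),\E_\pi G_j\}\le z_j(\pi)\le\phi_j(\pi)+\E_\pi G_j .
\end{equation}
The same lemma gives $\log\E e^{\pm\lambda(Z_j(\pi)-z_j(\pi))}\le\lambda^2z_j(\pi)$ conditionally on the earlier stages. It also gives
$$\sum_\pi p_j(\pi)\E_\pi G_j=\E_{\mu_j}G_j=\sum_\pi p_j(\pi)\,s\E_{\mu_j}f_{j,\pi}^2\le\bar\phi_j .$$
Hence $\bar z_j\le2\bar\phi_j$.

\emph{Comparison with $\nu$.} For $x,y\ge0$ and $f\in[0,1]$, with $0/0=0$,
$$\frac{x^2}{x+y}\ge2xf-(x+y)f^2\ge xf-yf^2 .$$
Take $x=\pi(h)$, $y=w\nu(h)$ and $f=f_{j,\pi}(h)$, and sum against $\xi(h)$. This yields $\alpha\ge\phi_j(\pi)-w\E_\nu f_{j,\pi}^2$. Averaging over $p_j$ and using~(\ref{eq:score}),
$$
\bar\phi_j\le\alpha+\frac ws\E_\nu G_j\le\alpha+\frac16\sum_\pi q(\pi)z_j(\pi).
$$
With $z^*=\max_\pi\sum_jz_j(\pi)$, we obtain $\sum_j\bar z_j\le2J\alpha+z^*/3$.

\emph{The run stops.} Let $Z^*=\max_\pi\sum_jZ_j(\pi)$. By Lemma~\ref{lem:hedge}, with probability at least $1-|\Pi|e^{-L}$,
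$$Z^*\le\tfrac43\big(2J\alpha+z^*/3\big)+9L .$$
For each $\pi$, the variable $\exp(\lambda\sum_j((1-\lambda)z_j(\pi)-Z_j(\pi)))$ has mean at most one. So, with probability at least $1-|\Pi|e^{-L}$, we also have $z^*\le\frac98(Z^*+9L)$. Together these give $Z^*\le\frac{16}3J\alpha+27L$. Since $X_j\le Z_j$,
$$
B(\pi)\le\frac{2Z^*+9L}J\le11\alpha+\frac{63L}J\le\epsilon\qquad\text{for all }\pi .
$$

\emph{Doubling.} By~(\ref{eq:range}), $s_0\le w\le22|\Pi|s_0$. So the first run with $s\ge6w$ has $s<12w$, and it is among the first $\log_2|\Pi|+10\le10|\Pi|$ runs. Apply Lemma~\ref{lem:cert} to each run up to that one, and the preceding paragraph to that one. The total failure probability is at most $22|\Pi|^2e^{-L}=\delta$. Outside the failure event, the procedure has stopped by that run, its estimates are $\epsilon$-accurate, and it has used at most $24wJ$ episodes.

\emph{Lower bounds.} Apply Lemma~\ref{lem:lower} with $\gamma=1/2$ and with $2\epsilon$ in place of $\alpha$. For the first bound, let $\mathcal B$ be the convex hull of $\Pi$ and $s=\Wm_\xi(2\epsilon)-1$. For the second, let $\mathcal B=\M$ and $s=W_\xi(2\epsilon)-1$, and use Proposition~\ref{prop:width}(iv). In both cases $s$ is at least half the width, by~(\ref{eq:range}). \qed
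\end{proof}

\subsection{The Need for Adaptive Sampling}\label{sec:sep}

Let $O=A=\{0,1\}$ and let $\Xi$ contain all dynamics. For $\theta\in\{0,1\}^T$, say that the policy $\pi_\theta$ is \emph{active} at step $t$ if $o_{k+1}=\theta_k$ for all $k<t$. While active, it plays $\theta_t$ with probability $3/4$. Otherwise it plays uniformly. The class $\Pi=\{\pi_\theta\}$ has $\K=T\log2$ and $\underline c=1/4$.

An \emph{$r$-stage procedure} divides its episodes into $r$ nonempty stages of fixed sizes. It chooses all the policies of a stage before seeing any episode of that stage. The method of~\cite{PM} has $r=1$.

\begin{theorem}\label{th:sep}
For this class:
\begin{enumerate}
\item[(a)] $W(\alpha)\le\lceil96T\alpha^{-5}\rceil$. So at fixed accuracy and confidence, $O(T^2)$ episodes in $O(T)$ stages suffice in every environment.
\item[(b)] An $r$-stage procedure that $(1/2,1/4)$-evaluates $\Pi$ in every environment needs at least $\frac14\exp(\lfloor T/r\rfloor/32)$ episodes.
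\item[(c)] For some $\xi$, we have $C_\xi\ge(3/2)^T$ and $\min_\mu\max_\pi\E_\pi[\pi/\mu]\ge(9/8)^T$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Fix $\xi$ and a distribution $p$ on $\theta$. By the minimax theorem, it suffices to find $\mu$ whose $p$-average deficit is at most $\alpha$. For a string $x$ of length $t-1$, let $g(x)$ be a most probable value of $\theta_t$ given $\theta_{<t}=x$ (arbitrary if $x$ has probability zero). The policy $\mu$ draws $\tau$ uniformly from $\{1,\dots,T\}$. At steps $t\le\tau$ it plays $g(o_2,\dots,o_t)$ with probability $3/4$, and afterwards it plays uniformly.

Draw $\theta$ from $p$ and then $h$ from $\pi_\theta$. Let $\tau^*$ be the last active step, and let $m$ be the number of $t\le\tau^*$ with $\theta_t\ne g(\theta_{<t})$. Keeping only the term $\tau=\tau^*$ of the mixture $\mu$ gives $\pi_\theta(h)\le T3^m\mu(h)$.

Call a step $t<T$ a \emph{trial} if the policy is active at $t$ and $o_{t+1}\ne g(o_2,\dots,o_t)$. The trial is \emph{survived} if $o_{t+1}=\theta_t$. At least $m-1$ trials are survived, and no trial follows one that is not.

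Condition on $\theta_{<t}$ and on $(o_1,a_1,\dots,a_t,o_{t+1})$. This determines whether $t$ is a trial, as well as the outcomes of earlier trials. The likelihood of this partial history depends on $\theta_t,\dots,\theta_T$ only through the probability of $a_t$, which is $1/4$ or $3/4$. Given $\theta_{<t}$ alone, the odds of $\theta_t\ne g(\theta_{<t})$ are at most $1$. So the conditional odds are at most $3$, and a trial is survived with conditional probability at most $3/4$. It follows that $\Pr(m>k)\le(3/4)^k$.

Take $k=\lceil\log(2/\alpha)/\log(4/3)\rceil$. Since $3\le(4/3)^4$, we have $3^k\le48\alpha^{-4}$. The average deficit is at most $\alpha/2+48T\alpha^{-4}/s$, which is at most $\alpha$ for $s\ge96T\alpha^{-5}$. The second claim follows from Theorem~\ref{th:main} and its proof.

(b) Let $\ell=\lfloor T/r\rfloor$ and $\rho=e^{-\ell/32}$. If $r\rho\ge1/2$, then $N\ge r\ge1/(2\rho)$ and we are done. Assume $r\rho<1/2$. Divide the first $r\ell$ steps into $r$ blocks of length $\ell$. An episode \emph{passes} a block if $a_t=\theta_t$ in at least $5\ell/8$ of its steps.

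Define an environment for each $\theta$ and each sign $\sigma$. For $t$ in block $k$, it emits $o_{t+1}=\theta_t$ if blocks $1,\dots,k-1$ were passed. All other observations are $0$. The return is $\sigma$ if all blocks are passed, and $0$ otherwise. If $\pi_\theta$ has passed the earlier blocks, it is active throughout the next one, and by Hoeffding's inequality it fails that block with probability at most $\rho$. Thus $\sigma V(\pi_\theta)\ge1-r\rho>1/2$.

Draw $\theta$ and $\sigma$ uniformly. Consider a modified experiment in which all returns are $0$ and, during stage $k$, the observations $o_{t+1}$ for $t$ beyond block $k$ are $0$. Run both experiments with the same randomness. They agree unless, in the modified one, some episode of some stage $k$ passes block $k$.

In the modified experiment, the data before stage $k$ depend on $\theta$ only through its first $k-1$ blocks. So in any one episode of stage $k$, each action $a_t$ in block $k$ is chosen from information independent of $\theta_t$, and the $\ell$ agreements are independent fair coins. That episode passes block $k$ with probability at most $\rho$. Hence the experiments differ with probability at most $N\rho$.

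In the modified experiment $\hat V(\pi_\theta)$ is independent of $\sigma$, so $\sigma\hat V(\pi_\theta)\le0$ with probability at least $1/2$. In the real experiment that event is an error greater than $1/2$. Therefore $1/4\ge1/2-N\rho$.

(c) Let $o_1=0$ and $o_{t+1}=a_t$. There are $2^T$ possible histories, and the one with actions $\theta$ has probability $(3/4)^T$ under $\pi_\theta$. This gives the bound on $C_\xi$. Any $\mu$ gives one of these histories probability at most $2^{-T}$. For the corresponding $\theta$, $\E_{\pi_\theta}[\pi_\theta/\mu]\ge(9/16)^T2^T$. \qed
\end{proof}

For this class, then, the bounds based on the best $\eta$, on second moments and on coverability of histories are all exponential in $T$, while Theorem~\ref{th:main} is quadratic. By (b), a polynomial sample size requires $\Omega(T/\log T)$ stages. The number of stages used by our procedure is thus optimal here up to a logarithmic factor.

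\section{Discussion and Future Work}

The width determines the cost of evaluating a policy class at high confidence. In the worst case over a convex set of dynamics, an adaptive agent does as well as one that is told the dynamics, up to constants and the term $\K$. Maximizing the estimates gives a policy within $2\epsilon$ of the best in the class. Our lower bounds concern evaluation, however, and selecting a good policy can be easier.

Several questions remain. At constant confidence, the bounds for a given class differ by a factor of order $1+\K$. Proposition~\ref{prop:entropy} shows that closing this gap requires a finer measure of capacity than cardinality. The minimax rule solves a convex program with $|H|$ variables. The mixture rule avoids this, but against agents that may run arbitrary policies we have shown it optimal only up to a further factor $1/\epsilon$. Finally, the general lower bounds use returns that depend on the whole history and are bounded only in total. When a Markov state is observed and rewards add over steps, pieces of different episodes can be joined~\cite{Dann,Jia,Li}, and fewer episodes may suffice. We do not know a counterpart of Theorem~\ref{th:main} in that setting.

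\end{document}
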